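\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{theorem}{section}

\title{The Possible Sample Complexities of Adversarially Robust Learning: Application to OT-Regularized Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which sample complexities can occur in adversarially robust learning, for arbitrary hypothesis classes, perturbation sets, and learning algorithms. In the realizable case, every nontrivial learnable problem has sample complexity of order $(\phi(\log(1/\epsilon))+\log(1/\delta))/\epsilon$ for a concave nondecreasing function $\phi$. Conversely, in the range $\delta\leq\epsilon$ every such $\phi$ occurs, already for norm-ball attacks. Montasser, Hanneke, and Srebro conjectured that $\phi$ is always a constant, namely their combinatorial dimension $\mathfrak D$. We disprove this conjecture using cliques planted in tournaments. The sharp bound in terms of $\mathfrak D$ is $(\mathfrak D\log(1/\epsilon)+\log(1/\delta))/\epsilon$, and no other dimension characterizes the sample complexity up to constants. In the agnostic case, by contrast, we show that $O((\mathfrak D+\log(1/\delta))/\epsilon^2)$ samples always suffice. The realizable results carry over to optimal-transport-regularized divergences with the hard-constraint cost. With KL re-weighting, the unavoidable logarithm becomes a factor of order $1/\epsilon$.
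\end{abstract}

\section{Introduction}
A classifier that is accurate on natural data can often be defeated by a small, deliberately chosen change to its input \cite{GSS}. Adversarial training \cite{Madry} is the standard defense, and it can require far more data than ordinary training \cite{Schmidt}. To describe its goal, let $U(x)\subset\mathcal X$ be the set of inputs that an attacker can substitute for $x$, and let $P$ be a distribution on $\mathcal Z\coloneqq\mathcal X\times\{-1,1\}$. The robust loss and robust risk of a classifier $h$ are
\begin{align}\label{eq:risk}
\ell_h(x,y)\coloneqq\sup_{\tilde x\in U(x)}1_{h(\tilde x)\neq y}\,,\qquad R_P(h)\coloneqq E_P[\ell_h]\,.
\end{align}
Minimizing \eqref{eq:risk} is a distributionally robust optimization (DRO) problem \cite{Bui}, whose neighborhoods come from the optimal-transport (OT) cost $C$ with cost function
\begin{align}\label{eq:cost}
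c((x,y),(\tilde x,\tilde y))\coloneqq\infty 1_{\tilde x\notin U(x)}+\infty 1_{\tilde y\neq y}\,.
\end{align}
Birrell and Ebrahimi \cite{BE} let the adversary re-weight samples as well as move them. Their $ARMOR_D$ methods are based on the OT-regularized divergences $D^c$, which for the classification error give the objective
\begin{align}\label{eq:DRO}
\sup_{Q:D^c(Q\|P)\leq\rho}Q(h(x)\neq y)\,,\qquad D^c(Q\|P)\coloneqq\inf_\eta\{D(\eta\|P)+C(\eta,Q)\}\,.
\end{align}

All of these methods face the same statistical question. Given a class $\mathcal H$ that contains a robust classifier, how many samples $M(\epsilon,\delta)$ does the best algorithm need to reach risk $\epsilon$ with probability $1-\delta$? Without an attacker, the answer is of order $(\mathrm{vc}(\mathcal H)+\log(1/\delta))/\epsilon$ \cite{EHKV,Hanneke}. It was recently shown that this many samples suffice against every attacker \cite{Montasser,HS}. However, the VC dimension gives only an upper bound for robust learning, and many robustly learnable classes have infinite VC dimension \cite{MHS19}. Montasser, Hanneke, and Srebro \cite{MHS22} found a dimension $\mathfrak D=\mathfrak D_U(\mathcal H)$ that is finite exactly when robust learning is possible. They proved
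\begin{align}\label{eq:MHS}
\frac{\mathfrak D}{\epsilon}\lesssim M(\epsilon,\delta)\lesssim\frac{\mathfrak D\log^2(\mathfrak D/\epsilon)+\log(1/\delta)}{\epsilon}\,,
\end{align}
and conjectured that $M(\epsilon,\delta)\asymp(\mathfrak D+\log(1/\delta))/\epsilon$, as in the classical theory. Hanneke and Shaeiri \cite{HS} list this conjecture as a natural open direction. Throughout, $\lesssim$ and $\asymp$ hide only universal constants.

In this paper we disprove the conjecture and find the statement that replaces it.

\medskip
{\bf Main Results:} Let $\epsilon\leq10^{-3}$ and $\delta\leq1/8$. Every pair $(\mathcal H,U)$ that is learnable, but not from a single example, satisfies
\begin{align}\label{eq:main}
M(\epsilon,\delta)\asymp\frac{\phi(\log(1/\epsilon))+\log(1/\delta)}{\epsilon}
\end{align}
for some concave nondecreasing $\phi:[0,\infty)\to[0,\infty)$. We call $\phi$ the {\bf profile} of the problem. Conversely, for every such $\phi$ there is a class with profile $\phi(t)+t$ under norm-ball attacks, for any prescribed norm and radius. When $\delta\leq\epsilon$ the extra term $t$ is absorbed by $\log(1/\delta)$, so in that range \eqref{eq:main} lists exactly the possible sample complexities. In terms of $\mathfrak D$ we obtain
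\begin{align}\label{eq:sharp}
\frac{\mathfrak D+\log(1/\delta)}{\epsilon}\lesssim M(\epsilon,\delta)\lesssim\frac{(1+\mathfrak D)\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\,,
\end{align}
and both sides are attained. In the agnostic case, where $\mathcal H$ need not contain a robust classifier, we show that $O((\mathfrak D+\log(1/\delta))/\epsilon^2)$ samples suffice for every $(\mathcal H,U)$.

\medskip
In Section \ref{sec:overview} we reduce \eqref{eq:DRO} to \eqref{eq:risk}, explain the source of the logarithm, and list the results. Precise statements and proofs are in Section \ref{sec:proofs}. The comparison between our constant-accuracy parameter and $\mathfrak D$ is in Appendix \ref{app:proofs}.

\subsection{Comparison with Related Results}
Three lines of work are closest to ours.

1) For VC classes, Montasser \cite{Montasser} proved the optimal realizable bound, and Hanneke and Shaeiri \cite{HS} obtained optimal bounds in both the realizable and agnostic cases. These results are optimal in the worst case over $U$. Ours concern each individual pair $(\mathcal H,U)$, for which the best earlier bounds known to us are \eqref{eq:MHS} and an agnostic bound with similar logarithmic factors \cite{MHS22}. Since $\mathfrak D\lesssim\mathrm{vc}(\mathcal H)$ \cite{Montasser}, our agnostic bound implies the agnostic sample bound of \cite{HS}.

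2) Birrell and Shen \cite{BS} prove concentration inequalities for the empirical minimizer in OT-regularized DRO. They assume Lipschitz losses with finite sup-norm covering numbers, and they allow soft costs, which we do not treat. Aigner-Horev, Rosenberg, and Weiss \cite{ARW} study the sample complexity of VC classes under Cressie--Read divergences, without transport. Our results make no regularity assumptions on the class and include lower bounds for all algorithms.

3) A factor $\log(1/\epsilon)$ is a familiar cost of boosting \cite{Schapire,Freund}, and it is necessary for some restricted learners \cite{AO}. In ordinary binary classification it disappears when the learner is unrestricted \cite{Hanneke}. Our main new ingredient is a robust problem in which it remains. The counting behind it recalls Erd\H{o}s's random tournaments \cite{Erdos}. The accompanying weak learner uses a degree dichotomy like that in Yannakakis's clique-versus-independent-set protocol \cite{Yannakakis}; that problem was used for other separations in learning theory in \cite{AHHM}. Our upper bounds adapt known tools, which we credit where they are used.

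\section{Robust Sample Complexity: DRO Reduction and Properties}\label{sec:overview}

\subsection{Reduction of the OT-Regularized Risk}\label{sec:reduction}
Let $U(x)$ be a closed ball of fixed radius in a finite-dimensional normed space, and let $h$ be Borel. Let $D=D_f$ be the KL divergence, $f(t)=t\log t$, or an $\alpha$-divergence, $f(t)=(t^\alpha-1)/(\alpha(\alpha-1))$ with $\alpha>1$. For the cost \eqref{eq:cost}, the $c$-transform of the classification error is $\ell_h$. For $\rho>0$, the duality formula in Section 4.3 of \cite{BE} therefore reads
\begin{align}\label{eq:dual}
\sup_{Q:D_f^c(Q\|P)\leq\rho}Q(h(x)\neq y)=\inf_{\lambda>0,\nu\in\mathbb R}\left\{\lambda\rho+\nu+\lambda E_P[f^*((\ell_h-\nu)/\lambda)]\right\}\,,
\end{align}
where $f^*$ is the Legendre transform. The right-hand side depends only on $R_P(h)$. Applying the same formula on $\{0,1\}$, with no transport allowed, shows that it equals $\Gamma(R_P(h))$, where
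\begin{align}
\Gamma(p)\coloneqq\sup\{q:D_f(\mathrm{Ber}(q)\|\mathrm{Ber}(p))\leq\rho\}\,.
\end{align}
Without transport, this monotone relation between the two risks was observed in \cite{Hu}.

For $\epsilon\in(0,1)$ we have $\Gamma(p)\leq\epsilon$ exactly when $p\leq p_\epsilon$, where $p_\epsilon\in(0,\epsilon)$ is the unique solution of $D_f(\mathrm{Ber}(\epsilon)\|\mathrm{Ber}(p_\epsilon))=\rho$. Hence the realizable sample complexity of \eqref{eq:DRO} is exactly $M(p_\epsilon,\delta)$.
\begin{enumerate}
\item {\bf $\alpha$-Divergences:} For $p\leq\epsilon$ we have $(1-\epsilon)^\alpha(1-p)^{1-\alpha}\in[1-\alpha\epsilon,1]$, and so
\begin{align}
\alpha(\alpha-1)\rho\leq\epsilon^\alpha p_\epsilon^{1-\alpha}\leq\alpha(\alpha-1)\rho+\alpha\epsilon\,.
\end{align}
Thus $p_\epsilon$ is of order $\epsilon^{\alpha/(\alpha-1)}$ for fixed $\alpha$ and $\rho$.
\item {\bf KL Divergence:} For $p\leq\epsilon$ we have $(1-\epsilon)\log\frac{1-\epsilon}{1-p}\in[-\epsilon,0]$, and so $\epsilon e^{-\rho/\epsilon-1}\leq p_\epsilon\leq\epsilon e^{-\rho/\epsilon}$. By \eqref{eq:main}, the sample complexity of \eqref{eq:DRO} is of order
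\begin{align}\label{eq:KL}
\frac{e^{\rho/\epsilon}}{\epsilon}\Big(\phi\big(\rho/\epsilon+\log(1/\epsilon)\big)+\log(1/\delta)\Big)\,.
\end{align}
At fixed confidence, two problems of comparable dimension can therefore differ by a factor of order $\rho/\epsilon$.
\end{enumerate}
From now on we work with the risk \eqref{eq:risk}.

\subsection{Interpreting the Logarithm: Features That the Attacker Can Erase}
Take a tournament on $N$ vertices, i.e., a directed graph with exactly one arc between each pair. Plant a set of $L$ positive vertices by joining them to one another in both directions. A natural input consists of a vertex together with the list of its out-neighbors. The list is stored in fine details of the input, and the attacker can erase it. The learner therefore sees the lists during training but only the vertex at test time.

Constant accuracy is cheap. A negative vertex is hard to recognize only if the observed positives all point to it. These vertices form a tournament among themselves, so many of them have many in-neighbors of the same kind, and this exposes them. We will see that a bounded number of samples suffices, whatever the values of $N$ and $L$.

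High accuracy is expensive. In a random tournament, about $N2^{-L}$ negative vertices receive an arc from every positive vertex. Once its own list is erased, such a vertex looks like a positive one. With $L$ of order $\log N$, any learner makes order $\log N$ mistakes, even if it sees all the other vertices before each prediction. This gives the error rate $(\log N)/N$.

\subsection{Properties of the Robust Sample Complexity}
Section \ref{sec:proofs} establishes the following.
\begin{enumerate}
\item Every problem is learnable from one example, is not learnable, or satisfies \eqref{eq:main}; see Theorem \ref{thm:profile}. Concavity comes from a learner that repeatedly re-weights the samples according to their robust loss; see Lemma \ref{lem:reweight}.
\item Every profile of the form $\phi(t)+t$ occurs for norm-ball attacks; see Theorem \ref{thm:converse}.
\item The bounds \eqref{eq:sharp} are sharp, and no single dimension determines $M$ up to constants; see Corollary \ref{cor:conjecture}.
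\item The agnostic bound needs no logarithm of $1/\epsilon$; see Theorem \ref{thm:agnostic}.
\end{enumerate}

\section{Robust Sample Complexity: Rigorous Statements and Proofs}\label{sec:proofs}
Fix a class $\mathcal H$ of maps $\mathcal X\to\{-1,1\}$ and sets $U(x)\ni x$. A {\bf learner} is a possibly randomized map from finite sequences in $\mathcal Z$ to classifiers, which need not lie in $\mathcal H$. As is customary, we assume that the events under discussion are measurable. All our lower bounds use finitely supported distributions.

A distribution $P$ is {\bf realizable} if $\inf_{h\in\mathcal H}R_P(h)=0$. A finite sequence is realizable if some $h\in\mathcal H$ has zero robust loss on all of its entries. A sample from a realizable distribution is almost surely realizable. Two examples $(x,y)$ and $(x',y')$ {\bf conflict} if $y\neq y'$ and $U(x)\cap U(x')\neq\emptyset$. Every classifier has robust loss $1$ on at least one of two conflicting examples.

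The {\bf majority vote} $\bar h$ of a random classifier $H$ is defined pointwise, with ties sent to $1$. An attack on $\bar h$ also succeeds against $H$ with probability at least $1/2$, so
\begin{align}\label{eq:majority}
\ell_{\bar h}(z)\leq2E[\ell_H(z)]\quad\text{for all }z\in\mathcal Z\,.
\end{align}

\begin{definition}
The {\bf sample complexity} $M(\epsilon,\delta)\in[0,\infty]$ is the least $n$ for which some learner, given $n$ independent samples from any realizable $P$, returns $h$ with $R_P(h)\leq\epsilon$ with probability at least $1-\delta$. We set
\begin{align}
t_0\coloneqq\log1000\,,\qquad d\coloneqq1+M(10^{-3},1/8)\,,\qquad G(t)\coloneqq1+e^{-t}M(e^{-t},1/8)\quad(t\geq t_0)\,.
\end{align}
\end{definition}
Clearly $d\asymp G(t_0)$. Lemma \ref{lem:dimension} shows that $d\asymp1+\mathfrak D$.

\begin{definition}
A {\bf $(K,n)$-rule} is a deterministic, permutation-invariant learner $B$ such that every realizable sequence $S=(z_1,\dots,z_s)$ with $s\leq n$ satisfies
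\begin{align}
\sum_{i=1}^s\ell_{B(S_{-i})}(z_i)\leq K\,,
\end{align}
where $S_{-i}$ omits the $i$th entry. The nonzero terms are called {\bf leave-one-out mistakes}.
\end{definition}
If $Z_1,Z_2,\dots$ are independent samples from a realizable $P$, exchangeability shows that a $(K,n)$-rule satisfies
\begin{align}\label{eq:expected}
E[R_P(B(Z_1,\dots,Z_{s-1}))]\leq K/s\,,\qquad1\leq s\leq n\,.
\end{align}

\subsection{Concavity of the Profile}
We first pass from learners to rules and back. The first step is a majority-vote version of the subsampling arguments in \cite{Asilis,Montasser}.

\begin{lemma}[Learners Give Rules]\label{lem:rule}
If $n\geq\max\{8M(\epsilon,1/8),1/\epsilon\}$ is an integer, then there is an $(8\epsilon n,n)$-rule.
\end{lemma}
\begin{proof}
Fix a learner that attains $n_1\coloneqq M(\epsilon,1/8)$. For a nonempty sequence $S=(z_i)$ of length $s\leq n$ and an index $j$ of $S$, put
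\begin{align}
P_{S,j}\coloneqq\frac1n\sum_i\delta_{z_i}+\Big(1-\frac sn\Big)\delta_{z_j}\,.
\end{align}
Let $H_{S,j}$ be the output of the learner on $n_1$ draws from $P_{S,j}$. Define $B(S)$ as the majority vote of $H_{S,j}$ with $j$ uniformly random. On the empty sequence $B$ is arbitrary.

Let $S$ be realizable. If $s=1$ there is at most $1\leq8\epsilon n$ mistake, so assume $s\geq2$. The event $\mathcal E_j\coloneqq\{R_{P_{S,j}}(H_{S,j})\leq\epsilon\}$ has probability at least $7/8$. The numbers $q_{ij}\coloneqq E[\ell_{H_{S,j}}(z_i)1_{\mathcal E_j}]$ satisfy $\sum_iq_{ij}\leq\epsilon n$. For $i\neq j$, the distribution $P_{S_{-i},j}$ arises from $P_{S,j}$ by moving mass $1/n$. Their $n_1$-fold products are therefore within $1/8$ in total variation, and
\begin{align}
E[\ell_{H_{S_{-i},j}}(z_i)]\leq q_{ij}+1/4\,.
\end{align}
By \eqref{eq:majority}, a mistake at $i$ implies $(s-1)^{-1}\sum_{j\neq i}q_{ij}\geq1/4$. Summing over $i$ bounds the number of mistakes by $4\epsilon ns/(s-1)\leq8\epsilon n$.
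\end{proof}

The reverse step is the suffix-averaging argument of \cite{ACSZ}. We include its short proof.

\begin{lemma}[Rules Give Learners]\label{lem:confidence}
Given a $(K,n)$-rule, there is a learner that uses $n$ samples and, for every realizable $P$, has robust risk at most $(8K+16\log(1/\delta))/n$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Let $I$ be the set of integers in $(n/2,n]$. For $t\in I$ put $h_t\coloneqq B(Z_1,\dots,Z_{t-1})$, $r_t\coloneqq R_P(h_t)$, and $b_t\coloneqq\ell_{h_t}(Z_t)$.

Condition on the multiset $\{Z_1,\dots,Z_t\}$ and on $Z_{t+1},\dots,Z_n$. This determines $b_{t+1},\dots,b_n$, and $b_t=1$ has conditional probability at most $K/t$. Hence
\begin{align}
E\big[2^{\sum_Ib_t}\big]\leq\prod_{t\in I}(1+K/t)\leq e^K\,.
\end{align}
In the forward direction, $E[2^{-b_t}\mid Z_1,\dots,Z_{t-1}]=1-r_t/2\leq e^{-r_t/2}$, so $E[e^{\sum_Ir_t/2}2^{-\sum_Ib_t}]\leq1$. The Cauchy--Schwarz inequality gives $E[e^{\sum_Ir_t/4}]\leq e^{K/2}$. Thus $\sum_Ir_t\leq2K+4\log(1/\delta)$ with probability at least $1-\delta$. By \eqref{eq:majority}, the majority vote of the $h_t$ has risk at most $4n^{-1}\sum_Ir_t$.
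\end{proof}

Next we move from one accuracy to another. The method is boosting by filtering with capped weights \cite{Freund,DW}. We arrange it so that each round costs $O(K/\epsilon)$ samples and gains a power of the rule's error rate.

\begin{lemma}[Re-weighting]\label{lem:reweight}
Assume there is a $(K,n_0)$-rule with $K\geq1$ and $\eta\coloneqq K/n_0\leq1/64$. Then for all $\epsilon\in(0,1)$,
\begin{align}
M(\epsilon,1/8)\lesssim\frac K\epsilon\left(1+\frac{\log(1/\epsilon)}{\log(1/\eta)}\right)\,.
\end{align}
\end{lemma}
\begin{proof}
Put $\xi\coloneqq\epsilon/128$, $\beta\coloneqq\eta^{1/3}\leq1/4$, $n\coloneqq\lceil K/\xi\rceil$, and $T\coloneqq\lceil6\log(1/\xi)/\log(1/\eta)\rceil$. Since $2\beta\leq\eta^{1/6}$, we have $(2\beta)^T\leq\xi$.

We first describe one round with a weight function $w:\mathcal Z\to(0,1]$. Draw $n$ fresh samples and accept each $z$ with probability $w(z)$. Apply $B$ to the first $n_0-1$ accepted samples, or to all of them if there are fewer, and call the result $h$. Let $W\coloneqq E_P[w]$. The number $N_w$ of accepted samples is $\mathrm{Binomial}(n,W)$. Given $N_w$, they are independent samples from the realizable distribution $wP/W$. Using \eqref{eq:expected} and $E[1/(N_w+1)]\leq1/(nW)$, we obtain
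\begin{align}\label{eq:round}
E\,E_P[w\ell_h]\leq W\,E\left[\frac K{n_0}+\frac K{N_w+1}\right]\leq\eta W+\xi\,.
\end{align}

Run $5T$ rounds, starting from the counter $s_1\equiv0$ on $\mathcal Z$. Round $t$ uses the weight $w_t\coloneqq\beta^{(s_t-2)_+}$, produces $h_t$, and sets
\begin{align}
s_{t+1}(z)\coloneqq\begin{cases}s_t(z)+1,&\ell_{h_t}(z)=0,\\(s_t(z)-2)_+,&\ell_{h_t}(z)=1.\end{cases}
\end{align}
Define $\Phi_t\coloneqq E\,E_P[\beta^{s_t}]$ and $a_t\coloneqq E\,E_P[w_t\ell_{h_t}]$. Since $w_t\leq\beta^{-2}\beta^{s_t}$, inequality \eqref{eq:round} and the update rule give
\begin{align}
a_t\leq\beta\Phi_t+\xi\,,\qquad\Phi_{t+1}\leq\beta\Phi_t+a_t\leq2\beta\Phi_t+\xi\,.
\end{align}
For $t>T$ it follows that $\Phi_t\leq3\xi$ and $a_t\leq2\xi$.

Return the majority vote $\bar h$ of $h_{T+1},\dots,h_{5T}$. Suppose $\ell_{\bar h}(z)=1$. Then $k\geq2T$ of these $4T$ classifiers err on $z$. Let $k_0$ of these errors occur at times when $s_t(z)<2$, so that $w_t(z)=1$. Each of the other errors lowers the counter by $2$. Since $s_{T+1}\leq T$,
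\begin{align}
0\leq s_{5T+1}(z)\leq T+(4T-k)-2(k-k_0)\leq2k_0-T\,.
\end{align}
Hence $\ell_{\bar h}\leq\frac2T\sum_{t>T}w_t\ell_{h_t}$, and $E[R_P(\bar h)]\leq16\xi=\epsilon/8$. Markov's inequality shows that $M(\epsilon,1/8)\leq5Tn$, which proves the claim.
\end{proof}

\begin{theorem}[Concave Profile]\label{thm:profile}
For every $(\mathcal H,U)$, one of the following holds for all $\epsilon\leq10^{-3}$ and $\delta\leq1/8$.
\begin{enumerate}
\item $M(\epsilon,\delta)\leq1$.
\item $M(\epsilon,\delta)=\infty$.
\item Equation \eqref{eq:main} holds for a concave nondecreasing $\phi:[0,\infty)\to[0,\infty)$. For $t\geq t_0$ it satisfies $\phi(t)\asymp G(t)$ and $d\lesssim\phi(t)\lesssim dt$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose first that there are no examples $z_0,z,z'$ such that $z,z'$ conflict while $(z_0,z)$ and $(z_0,z')$ are both realizable. Given one sample $z_0$, predict $y$ on $U(x)$ for every $(x,y)$ that is realizable together with $z_0$. These prescriptions are consistent, and the resulting risk is almost surely zero. This is case 1. If $d=\infty$ we are in case 2.

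Assume now that such a triple exists and that $d<\infty$. Let $s\geq t_0$ satisfy $G(s)<\infty$. Lemma \ref{lem:rule} with $n_0=\lceil8e^sG(s)\rceil$ gives a $(K,n_0)$-rule with $1\leq K\leq65G(s)$ and $\eta=8e^{-s}\leq1/64$. Since $\log(1/\eta)\geq s/2$, Lemma \ref{lem:reweight} yields
\begin{align}\label{eq:quasi}
G(t)\lesssim G(s)(1+t/s)\quad\text{for all }t\geq t_0\,.
\end{align}
Taking $s=t_0$ shows that $G$ is finite everywhere. Define
\begin{align}
\phi(t)\coloneqq\inf_{s\geq t_0}G(s)(1+t/s)\,,\qquad t\geq0\,.
\end{align}
This function is concave and nondecreasing. By \eqref{eq:quasi}, $G(t)\lesssim\phi(t)\leq2G(t)$ for $t\geq t_0$. Also $d\lesssim\phi(t_0)\leq\phi(t)\lesssim dt$.

For the upper bound in \eqref{eq:main}, put $t\coloneqq\log(1/\epsilon)$, $\epsilon'\coloneqq\epsilon/128$, and $t'\coloneqq\log(1/\epsilon')\leq2t$. Let
\begin{align}
n\coloneqq\left\lceil8G(t')/\epsilon'+32\log(1/\delta)/\epsilon\right\rceil\,.
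\end{align}
Lemma \ref{lem:rule} gives an $(8\epsilon'n,n)$-rule. Lemma \ref{lem:confidence} then gives risk at most $64\epsilon'+\epsilon/2=\epsilon$ with probability at least $1-\delta$. It remains to note that $G(t')\lesssim\phi(t')\leq2\phi(t)$.

For the lower bound, consider a learner whose $n$ samples all equal $z_0$. It errs on one of $z,z'$, say $z$, with probability at least $1/2$. Under $P=(1-2\epsilon)\delta_{z_0}+2\epsilon\delta_z$ it therefore fails with probability at least $\frac12(1-2\epsilon)^n\geq\frac12e^{-4\epsilon n}$. Thus $M(\epsilon,\delta)\gtrsim\log(1/\delta)/\epsilon$. Combining this with $M(\epsilon,\delta)\geq(G(t)-1)/\epsilon$ and $\log(1/\delta)\geq2$ finishes the proof.
\end{proof}

\subsection{Cliques Planted in Tournaments}
In this subsection $\mathcal X\neq\{0\}$ is any finite-dimensional real normed space, and $U(x)$ is the closed ball of a fixed radius $r>0$ about $x$.

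\begin{definition}
Let $L\geq1$ be an integer, $N\coloneqq4^L$, and $[N]\coloneqq\{1,\dots,N\}$. A {\bf planted tournament} consists of a set $A\subset[N]$ with $|A|\leq L$ and a loopless directed graph on $[N]$ with the following properties.
\begin{enumerate}
\item Any two distinct vertices of $A$ are joined in both directions.
\item Every other pair of distinct vertices is joined in exactly one direction.
\end{enumerate}
Vertices in $A$ have label $1$ and the others have label $-1$. We write $O(u)$ for the set of out-neighbors of $u$.
\end{definition}

For an integer $m\geq1$, a {\bf state} $\omega$ is a list of $m$ planted tournaments, called its components. A {\bf site} is a pair $\sigma=(a,u)\in[m]\times[N]$. We encode states as classifiers in three steps.

First, choose points $o_\sigma$ at pairwise distances greater than $6r$. The {\bf cell} of $\sigma$ is the closed ball of radius $2r$ about $o_\sigma$. Choose distinct points $x_{\sigma,O}\in U(o_\sigma)$, one for each $O\subset[N]$. Each ball $U(x_{\sigma,O})$ contains $o_\sigma$ and lies in the cell of $\sigma$. Thus examples at the same site with opposite labels conflict. Also, any labeling of the sites can be implemented robustly by a classifier that is constant on cells.

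Second, let $S_\omega$ contain one example for each site $\sigma=(a,u)$. It is the point $x_{\sigma,O(u)}$ with the label of $u$, both taken from component $a$.

Third, let $h_\omega$ equal $y$ on $U(x)$ for each $(x,y)\in S_\omega$. Outside these balls, let it equal $1$ on a fixed countable dense set and $-1$ elsewhere. Then
\begin{align}\label{eq:encoding}
\ell_{h_\omega}(z)=0\iff z\in S_\omega\,.
\end{align}
Indeed, a ball of radius $r$ meets at most one cell. Unless it is one of the balls just labeled, it contains a nonempty open set outside all of them, on which $h_\omega$ takes both values.

We denote the finite class of all $h_\omega$ by $\mathcal H_{m,L}$. By \eqref{eq:encoding}, its realizable sequences are those whose entries all lie in one $S_\omega$.

\begin{lemma}[Constant Accuracy]\label{lem:weak}
For all $m$ and $L$, the class $\mathcal H_{m,L}$ has a $(2^9m,2^{15}m)$-rule.
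\end{lemma}
\begin{proof}
Put $\theta\coloneqq128$. At a site that occurs in the training sequence, predict the observed label. For other sites, ignore repetitions and treat each component separately. For a set $T$ of observed vertices, let $A_T$ be its positive vertices. Let $F_T$ be the set of negative vertices in $T$ that receive an arc from every vertex of $A_T$. Predict $1$ at $u\notin T$ exactly when both of the following hold.
\begin{enumerate}
\item Every vertex of $A_T$ has an arc to $u$.
\item Fewer than $\theta$ vertices of $F_T$ have an arc to $u$.
\end{enumerate}
This uses only the labels and out-neighbors of observed vertices.

Repeated entries never cause leave-one-out mistakes, so it suffices to consider a set of distinct examples. Let $S$ be its vertices in one component.

Suppose a negative $u\in S$ is mistaken. By condition 1, $u\in F_S$. By condition 2, it has in-degree less than $\theta$ in the tournament on $F_S$. Any $k$ vertices of a tournament span $k(k-1)/2$ arcs, so one of them has in-degree at least $(k-1)/2$. Hence fewer than $2\theta$ negative vertices are mistaken.

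Suppose a positive $u\in S$ is mistaken. Condition 1 holds, so at least $\theta$ vertices $v\in F_{S\setminus\{u\}}$ have an arc to $u$. Each such $v$ is negative and receives an arc from every other vertex of $A_S$. Thus $u$ is its only out-neighbor in $A_S$. Distinct mistaken positives therefore have disjoint sets of such $v$, and there are at most $|S|/\theta$ of them.

Summing over components, a sequence of length at most $2^{15}m$ has at most $2\theta m+2^{15}m/\theta=2^9m$ mistakes.
\end{proof}

\begin{lemma}[High Accuracy]\label{lem:hard}
Every $(K,n)$-rule for $\mathcal H_{m,L}$ with $n\geq m4^L$ has $K\geq mL/2$.
\end{lemma}
\begin{proof}
Let $\Omega_k$ be the set of planted tournaments with $|A|=k$. Then $|\Omega_k|=\binom Nk2^{\binom N2-\binom k2}$, and so
\begin{align}\label{eq:count}
\frac{|\Omega_L|}{|\Omega_{L-1}|}=\frac{N-L+1}{L\,2^{L-1}}\geq\frac{2^L}L\geq1\,.
\end{align}
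Fix all components but one, and let that one range over $\Omega_L\cup\Omega_{L-1}$. Given $\tau\in\Omega_L$ and a positive vertex $u$, remove $u$ from $A$ and delete its arcs to the other positive vertices. The result $\tau^u$ lies in $\Omega_{L-1}$. For fixed $u$, the map $\tau\mapsto\tau^u$ is injective.

Every vertex other than $u$ has the same label and out-neighbors in $\tau$ and $\tau^u$. When the example at $u$ is left out of the full sample, the rule therefore receives the same input in the two states. The two omitted examples conflict, so the rule makes a mistake at $u$ in at least one of them. This produces $L|\Omega_L|$ distinct pairs of a state and a mistaken vertex.

By \eqref{eq:count}, the average number of mistakes in this component is at least $L/2$. Choosing all components independently and uniformly from $\Omega_L\cup\Omega_{L-1}$ gives at least $mL/2$ expected mistakes on $S_\omega$. This sequence has length $m4^L$, so $K\geq mL/2$.
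\end{proof}

\begin{corollary}\label{cor:block}
The function $G=G_{m,L}$ of the class $\mathcal H_{m,L}$ satisfies the following.
\begin{enumerate}
\item $G_{m,L}(t)\lesssim m\min\{t,L\}$ for $t\geq t_0$.
\item $G_{m,L}(t)\gtrsim mL$ for $t\geq\max\{t_0,3L\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Lemmas \ref{lem:weak} and \ref{lem:reweight} give $G(t)\lesssim mt$. Predicting $1$ only at sites observed to be positive is an $(mL,n)$-rule for every $n$, so Lemma \ref{lem:confidence} gives $G(t)\lesssim mL$.

For the second claim, put $\epsilon\coloneqq e^{-t}$ and $n\coloneqq\max\{8M(\epsilon,1/8),\lceil1/\epsilon\rceil,m4^L\}$. Lemmas \ref{lem:rule} and \ref{lem:hard} imply $8\epsilon n\geq mL/2$. On the other hand,
\begin{align}
\epsilon4^L\leq e^{-t_0(1-(\log4)/3)}\leq1/32\,,
\end{align}
so $8\epsilon m4^L\leq m/4$. Hence $n$ equals one of the first two terms in its definition, which gives $mL/2\leq8\epsilon n\leq64G(t)$.
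\end{proof}

\begin{theorem}[Realization of Profiles]\label{thm:converse}
Fix the following.
\begin{enumerate}
\item A finite-dimensional real normed space $\mathcal X\neq\{0\}$, with $U(x)$ the closed ball of radius $r>0$ about $x$.
\item A concave nondecreasing function $\phi:[0,\infty)\to[0,\infty)$.
\end{enumerate}
Then there is a countable class $\mathcal H$ of Borel classifiers on $\mathcal X$ such that, for all $\epsilon\leq10^{-3}$ and $\delta\leq1/8$,
\begin{align}\label{eq:converse}
M(\epsilon,\delta)\asymp\frac{\phi(\log(1/\epsilon))+\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\,.
\end{align}
\end{theorem}
\begin{remark}
One class works for all $\epsilon$ and $\delta$, and the constants do not depend on $\phi$. For $\delta\leq\epsilon$, the right-hand sides of \eqref{eq:converse} and \eqref{eq:main} agree up to a factor of two.
\end{remark}
\begin{proof}
Put $m_L\coloneqq1+\lfloor\phi(L)/L\rfloor$, and let $\mathcal H\coloneqq\bigcup_{L\geq1}\mathcal H_{m_L,L}$, where different blocks use disjoint cells.

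Let $P$ be realizable. Two classifiers of risk less than $1/2$ are both robustly correct on some example. By \eqref{eq:encoding}, they belong to the same block. Since that block is finite, it contains a classifier of risk zero. A single sample then identifies the block almost surely. It follows that $M(\epsilon,\delta)$ lies between the supremum of the sample complexities of the blocks and that supremum plus one. Thus $G\asymp\sup_LG_{m_L,L}$.

The assumptions on $\phi$ imply $\phi(L)\min\{t/L,1\}\leq\phi(t)$. By Corollary \ref{cor:block},
\begin{align}
G(t)\lesssim\sup_Lm_L\min\{t,L\}\leq\phi(t)+t\,.
\end{align}
For the reverse bound, take $L=\lfloor t/3\rfloor\geq t/6$. Then
\begin{align}
G(t)\gtrsim m_LL\geq\max\{\phi(L),L\}\geq\max\{\phi(t),t\}/6\,.
\end{align}
In particular $G$ is finite and unbounded, so case 3 of Theorem \ref{thm:profile} applies and gives \eqref{eq:converse}.
\end{proof}

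\begin{corollary}\label{cor:conjecture}
In the range $\epsilon\leq10^{-3}$, $\delta\leq1/8$, the following hold.
\begin{enumerate}
\item Every problem in case 3 of Theorem \ref{thm:profile} satisfies \eqref{eq:sharp}.
\item For every $k\geq1$ there is a class which, under norm-ball attacks, has $1+\mathfrak D\asymp k$ and
\begin{align}
M(\epsilon,\delta)\asymp\frac{k\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\,.
\end{align}
\item There is no real-valued parameter $\dim(\mathcal H,U)$ and function $\Psi$, nondecreasing in its first argument, such that $M(\epsilon,\delta)\asymp\Psi(\dim(\mathcal H,U),\epsilon,\delta)$ for all problems in case 3.
\end{enumerate}
\end{corollary}
\begin{remark}
Each of items 2 and 3 disproves Conjecture 1 of \cite{MHS22}. The lower bound in \eqref{eq:sharp} is attained by VC classes with $U(x)=\{x\}$ \cite{Hanneke}.
\end{remark}
\begin{proof}
Item 1 follows from Theorem \ref{thm:profile} and Lemma \ref{lem:dimension}. For item 2, apply Theorem \ref{thm:converse} with $\phi(t)=kt$. Then $d\asymp k$, and Lemma \ref{lem:dimension} applies again.

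For item 3, such a formula would imply that, of any two problems, one has sample complexity at most a universal constant times that of the other at every accuracy. Apply Theorem \ref{thm:converse} with $\phi_1(t)=kt$ and with $\phi_2(t)=k^2$, and take $\delta=1/8$. The ratio of the two sample complexities is of order $1/k$ at $\epsilon=10^{-3}$, and of order $k$ as $\epsilon\to0$. For large $k$ this is a contradiction.
\end{proof}

\subsection{The Agnostic Case}
We return to a general pair $(\mathcal H,U)$ and drop the realizability assumption. We use the data to build finite covers, following the idea of \cite{HKLM}, and control them by sample compression as in \cite{DMY}. These covers approximate the competitor from one side only. To chain over them, we stop as soon as an approximant is better than the competitor.

\begin{theorem}[Agnostic Learning]\label{thm:agnostic}
Assume $d<\infty$, and let $\epsilon,\delta\in(0,1/2)$. There is a learner that uses $O((d+\log(1/\delta))/\epsilon^2)$ samples and, for every distribution $P$, returns $h$ with
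\begin{align}
R_P(h)\leq\inf_{h'\in\mathcal H}R_P(h')+\epsilon
\end{align}
with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
It suffices to reach excess risk $O(\epsilon)$. Fix $h_*\in\mathcal H$ within $\epsilon$ of the infimum; it is used only in the analysis. Lemma \ref{lem:rule} gives an $(n_0/64,n_0)$-rule $B$ with $n_0\lesssim d$. Put $k\coloneqq n_0+\lceil\log(4/\delta)\rceil$ and $J\coloneqq\lceil\log_4(1/\epsilon)\rceil$. Note that $\sum_{j\geq1}e^{-2kj^2}\leq\delta/4$.

{\bf Covers.} For $j=1,\dots,J$, draw a fresh sample of size $n_j\coloneqq k8^j$. Let $\mathcal C_j$ consist of the majority votes of $B(T_1),\dots,B(T_j)$, where each $T_i$ is a multiset of $n_0-1$ entries of this sample. The number of index choices is at most
\begin{align}
\binom{n_j+k}{k}^j\leq e^{4kj^2}\,.
\end{align}
For a classifier $g$, write $\mathcal A(g)\coloneqq\{z:\ell_{h_*}(z)=0,\ \ell_g(z)=1\}$.

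We claim that some $g_j\in\mathcal C_j$ has at most $4^{-j}n_j$ sample entries in $\mathcal A(g_j)$. The entries on which $\ell_{h_*}=0$ form a realizable sequence, which we may assume is nonempty. Give each of them weight one. By \eqref{eq:expected}, for any weights on these entries some $B(T)$ errs on at most $1/64$ of the total weight. Choose it, and multiply the weights of its errors by $64$. The total weight at most doubles. After $j$ repetitions it is at most $2^jn_j$, while each error of the majority vote has weight at least $8^j$. This proves the claim.

For a fixed index choice, at least $n_j-jk\geq n_j/2$ entries are unused, and they are independent of the resulting $g$. A binomial variable $X$ satisfies $E[e^{-X}]\leq e^{-E[X]/2}$. Hence the probability that at most $n_jP(\mathcal A(g))/4-6kj^2$ unused entries lie in $\mathcal A(g)$ is at most $e^{-6kj^2}$. A union bound shows that, with probability at least $1-\delta/4$,
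\begin{align}\label{eq:cover}
a_j\coloneqq P(\mathcal A(g_j))\leq4\cdot4^{-j}+24j^28^{-j}\lesssim4^{-j}\quad\text{for all }j\leq J\,.
\end{align}
Condition on these samples, and assume \eqref{eq:cover}.

{\bf Selection.} Draw $n\coloneqq k16^J$ further samples, with empirical distribution $P_n$. A chain is a sequence $\gamma=(h_1,\dots,h_j)$ with $1\leq j\leq J$ and $h_i\in\mathcal C_i$. Put $\ell_{h_0}\coloneqq0$ and define
\begin{align}
\Delta_i\coloneqq\ell_{h_i}-\ell_{h_{i-1}}\,,\qquad\lambda_i\coloneqq2^{i-1}4^{-J}\,,\qquad\psi_\gamma\coloneqq\ell_{h_j}+\sum_{i=1}^j\lambda_i|\Delta_i|\,.
\end{align}
The learner minimizes $E_{P_n}[\psi_\gamma]$ over chains and returns the last classifier of a minimizer. It uses $O(k/\epsilon^2)$ samples in total.

We have $\Delta_i^2=|\Delta_i|$, $\lambda_i\leq1/4$, and $e^{-u-u^2}\leq1-u$ for $|u|\leq1/2$. Therefore $E_P[e^{-\lambda_i\Delta_i-\lambda_i^2|\Delta_i|}]\leq e^{-\lambda_iE_P[\Delta_i]}$. By Markov's inequality, for each fixed pair $(h_{i-1},h_i)$ the bound
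\begin{align}
E_P[\Delta_i]\leq E_{P_n}[\Delta_i+\lambda_i|\Delta_i|]+\frac{10ki^2}{\lambda_in}
\end{align}
fails with probability at most $e^{-10ki^2}$. There are at most $e^{8ki^2}$ pairs at level $i$. The last term equals $20i^22^{-i}4^{-J}$, and $\sum_ii^22^{-i}=6$. Hence, with probability at least $1-\delta/4$, every chain satisfies
\begin{align}\label{eq:chain}
R_P(h_j)\leq E_{P_n}[\psi_\gamma]+120\cdot4^{-J}\,.
\end{align}

{\bf A good chain.} Put $u_i\coloneqq R_P(h_*)-R_P(g_i)$. Then
\begin{align}
u_i\geq-a_i\,,\qquad E_P|\ell_{g_i}-\ell_{h_*}|=2a_i+u_i\,.
\end{align}
Let $j$ be the first index with $u_j>0$, or let $j=J$ if there is none. Take $\gamma=(g_1,\dots,g_j)$. By \eqref{eq:cover} and the triangle inequality, $E_P|\Delta_i|\lesssim4^{-i}$ for $i<j$, and $E_P|\Delta_j|\leq(u_j)_++O(4^{-j})$. At level one these bounds follow from $|\Delta_1|\leq1$. Since $\sum_i\lambda_i4^{-i}\leq4^{-J}$,
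\begin{align}
E_P[\psi_\gamma]\leq R_P(h_*)-u_j+\lambda_j(u_j)_++O(4^{-J})\leq R_P(h_*)+O(4^{-J})\,.
\end{align}
The last step uses $\lambda_j\leq1$ if $u_j>0$, and $-u_J\leq a_J$ otherwise.

Finally, $0\leq\psi_\gamma\leq2$. Hoeffding's inequality gives $E_{P_n}[\psi_\gamma]\leq E_P[\psi_\gamma]+2\cdot4^{-J}$ with probability at least $1-e^{-2k}\geq1-\delta/4$. Applying \eqref{eq:chain} to the minimizing chain and using $4^{-J}\leq\epsilon$ completes the proof.
\end{proof}

\section{Conclusions}
The realizable sample complexity of adversarially robust learning is governed by a concave function of $\log(1/\epsilon)$, and no single dimension can replace that function. Its extreme forms give the sharp bounds \eqref{eq:sharp}. The logarithmic overhead arises when natural samples carry information that the attacker can erase, and no algorithm avoids it. The same profile determines the sample complexity under OT-regularized KL and $\alpha$-divergences with the hard-constraint cost. The agnostic bound has no such overhead.

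Several questions remain. At fixed confidence, Theorem \ref{thm:converse} realizes a profile only up to the additive term $t$, so we have not determined which sublinear profiles occur. Our hard classes are built for the purpose, and it would be useful to know whether familiar nonparametric classes behave in the same way. Finally, we have not addressed soft transport costs or the computational cost of the learners.

\appendix
\section{Additional Proofs}\label{app:proofs}
The dimension $\mathfrak D$ is defined in \cite{MHS22} through orientations of a graph whose vertices are realizable samples. As shown there, orientations correspond to learners, and out-degrees to leave-one-out mistakes. In our terminology, $\mathfrak D$ is the supremum of those $n$ for which every deterministic permutation-invariant learner makes at least $n/3$ leave-one-out mistakes on some realizable sequence of length $n$.

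\begin{lemma}\label{lem:dimension}
For every $(\mathcal H,U)$ we have $d\asymp1+\mathfrak D$.
\end{lemma}
\begin{proof}
For every $n\geq\max\{8d,1000\}$, Lemma \ref{lem:rule} gives a rule with at most $0.008n$ mistakes. Hence $\mathfrak D\lesssim d$.

The converse is a constant number of rounds of standard boosting. Assume $b\coloneqq\mathfrak D+1<\infty$. By exchangeability, some learner has expected risk at most $1/3$ from $b-1$ samples of any realizable distribution. Run it for $T=200$ rounds. In round $t$, use fresh samples from $P$ re-weighted by $w_t\coloneqq2^{\sum_{i<t}\ell_{h_i}}$, and call the output $h_t$. Then $E\,E_P[w_{T+1}]\leq(4/3)^T$.

Wherever the majority vote errs we have $w_{T+1}\geq2^{T/2}$. Its expected risk is therefore at most $(4/(3\sqrt2))^T\leq10^{-3}/16$. Rejection sampling implements all the rounds with at most $T2^Tb$ samples in expectation. Stop the procedure if it uses more than $16T2^Tb$ samples. Two applications of Markov's inequality give $M(10^{-3},1/8)\leq16T2^Tb$, and so $d\lesssim1+\mathfrak D$.
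\end{proof}

\end{document}
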